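# Training Data Subset Selection for Regression with Near-Optimal Loss at Any Regularization Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a few well-chosen examples saves computation, and bounds on the validation error keep the resulting model in check. Sivasubramanian, Iyer, Ramakrishnan and De formulated this selection problem for $L_2$ regularized regression. Their algorithm, SelCon, has an approximation guarantee only when the regularization coefficient $\lambda$ is large, and its ratio grows with the spread of the labels. We remove both limitations. For linear models with $n$ training examples, features of norm at most $x_{\max}$ and $\rho=x_{\max}^2/\lambda$, we obtain ratio $1+\varepsilon$ from $O(n^{4\rho/\varepsilon})$ small training runs. This holds for every $\lambda>0$, in every dimension, and for arbitrary labels and validation constraints. We prove unconditionally that the exponent is optimal up to a constant factor among algorithms that use training as a black box. The scheme tolerates imperfect training and extends to weakly convex losses. For general nonlinear models, we determine the exact best ratio attainable with polynomially many training runs. Under the hypotheses of the SelCon guarantee, our ratio is always smaller than theirs and never exceeds $33/32$.

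## 1 Introduction

The cost of fitting a model grows with the training set, so it is natural to fit it on a subset. A small subset may, however, give a model that predicts badly elsewhere. Sivasubramanian et al. [1] address this by choosing the subset and the model together, while penalizing any group of validation examples whose error exceeds a threshold. They show that the optimal training loss $f(\mathcal S)$ is approximately submodular in the subset $\mathcal S$, and they deduce an approximation guarantee for their algorithm SelCon.

That guarantee requires $\lambda$ to grow quadratically with the total weight of the validation constraints. Even then, the ratio depends polynomially on $y_{\max}/y_{\min}$, the spread of the label magnitudes, and it need not approach $1$ as $\lambda\to\infty$. This leaves open how well the problem can be approximated.

### 1.1 Present work

We answer this question in terms of a single parameter $\rho=H^2/\lambda$, where $H$ is the Lipschitz constant of the model.

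**An approximation scheme for data selection.** Every parameter vector gives a modular upper bound on $f$. We show that models trained on at most $m$ examples give enough of these bounds to approximate $f$ on all subsets of the target size (Section 3). For linear models, this yields ratio
$$1+\frac{4\rho}{m+4}$$
with at most $2n^m$ training runs (Section 4). A single run gives $1+\rho$.

**A better guarantee for nonlinear models.** Assuming only $|h_w(x)|\le H\|w\|$, we obtain ratio $(\sqrt{1+\rho}+\sqrt\rho)^2$ for every $\lambda$. Under the hypotheses of [1], the same rule has ratio at most $33/32$, and its excess over $1$ is at most $1/32$ of the excess in the SelCon bound.

**Matching lower bounds.** For linear models, ratio $1+\varepsilon$ requires $n^{\Omega(\rho/\varepsilon)}$ training runs. For nonlinear models, any constant improvement on $(\sqrt{1+\rho}+\sqrt\rho)^2$ requires exponentially many (Section 5).

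### 1.2 Related work

The guarantee in [1] adapts the curvature analysis of Iyer, Jegelka and Bilmes [2]. We know of no later improvement for this problem.

Without validation constraints, the problem is ridge-regularized least trimmed squares. Exact methods have the dimension in the exponent of their running time; see Meng, Gómez and Mazumder [3] for a recent method and an overview. The FAST-LTS heuristic [4] fits small subsets and then keeps the examples with the smallest residuals. Our algorithm has the same outline. Guessing a small sample of an optimal solution is also a familiar route to approximation schemes, for instance in clustering [5] and in learning halfspaces with a margin [6]. For unregularized regression, Hanneke et al. [7] show that the minimum-norm fit on fewer weighted examples than the dimension has no finite worst-case ratio.

Our upper bound uses a follow-the-regularized-leader potential [8], online-to-batch conversion [9] and linearly increasing weights [10]. Related multiplicative bounds for ridge regression on a random sample come from leave-one-out analysis [11]. Our lower bounds hide a random set, as do those of Svitkina and Fleischer [12] for submodular minimization. We claim none of these techniques. Our contribution is the resulting guarantees for constrained data selection, together with regression instances showing that they are tight.

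## 2 Problem formulation

We first fix notation and state the problem. We then recall the guarantee to be improved and record what hardness rules out.

### 2.1 Notation

The training examples $(x_i,y_i)$ are indexed by $\mathcal D$, with $|\mathcal D|=n\ge2$. The validation examples are split into groups $V_1,\dots,V_Q$. Let $y_{\max}$ be the largest label magnitude over both sets, and let $y_{\min}=\min_{i\in\mathcal D}|y_i|$. For a model $h_w$ and $\lambda>0$, put
$$r_i(w)=y_i-h_w(x_i),\qquad \ell_i(w)=\lambda\|w\|^2+r_i(w)^2,\qquad L_q(w)=\frac1{|V_q|}\sum_{j\in V_q}r_j(w)^2 .$$
Let $\ell=\min_{i\in\mathcal D}\inf_w\ell_i(w)$.

### 2.2 Problem setting for data selection

Given a threshold $\delta\ge0$ and a weight $C\ge0$, the validation penalty is $P(w)=C\sum_q\max\{L_q(w)-\delta,0\}$. After eliminating slack variables, the primal objective of [1] is
$$g(\mathcal S)=\inf_w G(w,\mathcal S),\qquad G(w,\mathcal S)=\sum_{i\in\mathcal S}\ell_i(w)+P(w).$$
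Its Lagrangian dual is
$$f(\mathcal S)=\sup_{\mu\in[0,C]^Q}\inf_w F(w,\mu,\mathcal S),\qquad F(w,\mu,\mathcal S)=\sum_{i\in\mathcal S}\ell_i(w)+\sum_q\mu_q\big(L_q(w)-\delta\big).$$
Since $G=\max_\mu F$ and $\mu=0$ is allowed, we have $|\mathcal S|\ell\le f(\mathcal S)\le g(\mathcal S)$. The task is to minimize $f(\mathcal S)$ subject to $|\mathcal S|=k$, where $1\le k\le n$. We write $\mathcal S^*$ for an optimal set.

### 2.3 Model classes

We use two assumptions, one at a time.

- **(A)** At every data point, $|h_w(x)|\le H\|w\|$. We put $\rho=H^2/\lambda$.
- **(B)** At every data point, $w\mapsto h_w(x_i)$ is $H$-Lipschitz and $r_i(w)^2+\nu\|w\|^2$ is convex, where $\nu\ge0$ and $\sigma=\lambda-(1+CQ/k)\nu>0$. We put $\bar\rho=H^2/\sigma$.

A linear model $h_w(x)=w^\top x$ satisfies both for every $\lambda>0$, with $H=x_{\max}$, $\nu=0$ and $\bar\rho=\rho$. Under (B), $F$ is convex in $w$ when $|\mathcal S|=k$, so $f(\mathcal S)=g(\mathcal S)$ by the minimax theorem.

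### 2.4 The guarantee of SelCon

The *hypotheses of [1]* are (A), a Hessian bound $\nabla^2 r_i^2\preceq2\chi^2I$ with $\chi^2\le\lambda$, and
$$\theta:=\frac{32(1+CQ)^2y_{\max}^2\,\rho}{\ell^*}\le1,\qquad\text{where }\ \ell^*=\min_{i\in\mathcal D}\min_w\big[\chi^2\|w\|^2+r_i(w)^2\big]>0 .$$
Under these hypotheses, [1] states that $f$ is $\hat\alpha$-submodular with $\hat\alpha=1-\theta$, and that SelCon has ratio
$$B=\frac{k}{\hat\alpha\,\big(1+(k-1)(1-\hat\kappa)\hat\alpha\big)},\qquad 1-\hat\kappa=\frac{\ell^*}{(1+CQ)y_{\max}^2}.\tag{1}$$
An error $\Delta$ in the computed values of $f$ adds $2k\Delta/\ell$ to this ratio.

Note that $\ell^*\le\ell\le y_{\min}^2$. Hence $B\ge1/\hat\alpha\ge1+\theta$, and the limit of (1) as $k\to\infty$ is at least $(1+CQ)y_{\max}^2/y_{\min}^2$.

### 2.5 Hardness analysis

Exact minimization is NP-hard [1]. The next proposition limits approximation as well (proof in Appendix A).

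**Proposition 1.** *Consider linear models. For each fixed rational $\rho>0$, ratio $1+\varepsilon$ cannot be achieved*

1. *in time polynomial in the input size and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$;*
2. *in time $\phi(1/\varepsilon)\cdot\mathrm{poly}(\text{input size})$ with $\phi$ computable, unless $\mathrm{FPT}=\mathrm W[1]$.*

*If $\rho$ is unrestricted, no constant ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.*

## 3 Characterization of $f(\mathcal S)$

We establish three properties of $f$. The first two lead to our algorithms, and the third strengthens the structural theorem of [1]. The proofs are in Appendix B.

### 3.1 Approximation by a few modular functions

A *seed* is a sequence $I=(i_1,\dots,i_t)$ of training indices. It may be empty or contain repetitions. Its training objective is
$$J_I(w)=k\lambda\|w\|^2+P(w)+\frac{2k}{(t+1)(t+2)}\sum_{s=1}^t s\,r_{i_s}(w)^2.\tag{2}$$
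Under (B), $J_I$ is strongly convex, and we denote its minimizer by $w_I$. The function $G(w_I,\cdot)$ is a modular upper bound on $f$.

**Theorem 2.** *Assume (B), and let $m\ge0$ be an integer. For every $\mathcal S$ of size $k$, there is a seed $I$ of length at most $m$, with entries in $\mathcal S$, such that*
$$f(\mathcal S)\le G(w_I,\mathcal S)\le\Big(1+\frac{4\bar\rho}{m+4}\Big)f(\mathcal S).$$

*Proof sketch:* Grow a seed by drawing random elements of $\mathcal S$. If the current model fits the next example badly, then strong convexity forces the optimal value of the rescaled objective (2) to rise substantially. The expected total rise is controlled by $f(\mathcal S)$. So some model along the way fits $\mathcal S$ well.

### 3.2 Exchanging examples

Put $\beta(\rho)=(\sqrt{1+\rho}+\sqrt\rho)^2$.

**Lemma 3.** *Assume (A). If $|y_i|\le|y_j|$, then $\ell_i(w)\le\beta(\rho)\,\ell_j(w)$ for every $w$.*

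### 3.3 $\alpha$-submodularity at every $\lambda$

Write $f(a\mid\mathcal S)=f(\mathcal S\cup\{a\})-f(\mathcal S)$. The function $f$ is *$\alpha$-submodular* if $f(a\mid\mathcal S)\ge\alpha f(a\mid\mathcal T)$ whenever $\mathcal S\subseteq\mathcal T$ and $a\notin\mathcal T$. This property needs neither a Hessian bound nor a large $\lambda$.

**Proposition 4.** *Assume (A) and $y_{\min}>0$, and let $\zeta=2(1+CQ)y_{\max}/y_{\min}$. Then $f$ is $\alpha$-submodular with*
$$\alpha=\frac1{(1+\rho)\big(\rho\zeta^2+(1+\rho\zeta)^2\big)}.$$
*Under the hypotheses of [1], $\alpha\ge1-0.3\,\theta$.*

## 4 The SeedSel algorithm

We now turn these properties into algorithms. The proofs are in Appendix C.

### 4.1 Outline of SeedSel

SeedSel minimizes each modular bound of Theorem 2 and keeps the best result.

> **Algorithm 1: SeedSel with seed length $m$**
>
> 1. For every seed $I$ of length at most $m$:
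>    - obtain $w_I$ by minimizing (2);
>    - let $\mathcal S_I$ consist of the $k$ training examples with the smallest $|r_i(w_I)|$.
> 2. Return the pair $(\hat w,\hat{\mathcal S})=(w_I,\mathcal S_I)$ with the smallest $G(w_I,\mathcal S_I)$.

There are at most $2n^m$ training runs. Each involves the validation set and at most $m$ training examples.

### 4.2 Approximation guarantee

**Results with exact training.** The following is our main result.

**Theorem 5.** *Under (B), and in particular for every linear model and every $\lambda>0$, Algorithm 1 satisfies*
$$f(\hat{\mathcal S})\le G(\hat w,\hat{\mathcal S})\le\Big(1+\frac{4\bar\rho}{m+4}\Big)f(\mathcal S^*).$$
*Thus $2n^{4\bar\rho/\varepsilon}$ training runs suffice for ratio $1+\varepsilon$.*

The bound covers the returned model $\hat w$, so retraining on $\hat{\mathcal S}$ is optional.

**Results with inexact training.** The guarantee survives errors in the minimization of (2).

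**Theorem 6.** *Assume (B). If every run returns a vector whose objective (2) is within $\Delta$ of the minimum, then*
$$f(\hat{\mathcal S})\le G(\hat w,\hat{\mathcal S})\le\Big(1+\frac{8\bar\rho}{m+4}\Big)\Big(f(\mathcal S^*)+\frac{2(m+3)}3\Delta\Big).$$

Since $f(\mathcal S^*)\ge k\ell$, the relative effect of $\Delta$ is $O((m+1)\Delta/(k\ell))$. This decreases with $k$, whereas the term $2k\Delta/\ell$ in [1] increases. The two notions of error differ: ours is primal suboptimality, and theirs is error in the Lagrangian value.

**Corollary 7.**

1. *For linear models with rational data, ratio $1+\varepsilon$ is achievable in deterministic time $n^{O(\rho/\varepsilon)}\cdot\mathrm{poly}(\text{input size},\log(2+1/\varepsilon))$.*
2. *Under (B) with exact training, $O\big((n/k)^{\lceil8\bar\rho/\varepsilon\rceil}\big)$ random seeds give ratio $1+\varepsilon$ with probability at least $2/3$.*

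In particular, when a fixed fraction of the data is selected, the number of runs does not depend on $n$.

**Results without convexity.** For general nonlinear models we use a simpler rule.

**Theorem 8.** *Assume (A), and let $\mathcal S_0$ consist of the $k$ training examples with the smallest $|y_i|$.*

1. *For every $\lambda>0$, $f(\mathcal S_0)\le\beta(\rho)f(\mathcal S^*)$. The same ratio holds for minimizing $g$.*
2. *If $C=0$, then $f(\mathcal S_0)\le(1+\rho)f(\mathcal S^*)$.*
3. *If $\ell>0$, then $f(\mathcal S_0)\le\big(1+\rho(1+CQ/k)^2y_{\max}^2/\ell\big)f(\mathcal S^*)$. Under the hypotheses of [1], this ratio is at most $1+\theta/32\le33/32$.*

**Discussion of the ratios.** Since $B\ge1+\theta$, part 3 improves (1) on every instance to which (1) applies. The rule does no training, so it also removes the term $2k\Delta/\ell$. It shows that the hypotheses of [1] force so much regularization that the features barely affect the optimum. Theorem 5 covers the values of $\lambda$ at which they do.

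## 5 Lower bounds

We now show that these guarantees are tight when training is a black box. The proofs are in Appendix D and use no complexity assumption.

### 5.1 Setup

A *black-box algorithm* knows the training examples and the scalar parameters of the problem. It reaches the validation set and the model only through *training calls*. A call specifies $b\in(0,n]$ and $p\in[0,n]^{\mathcal D}$, and asks to minimize
$$b\lambda\|w\|^2+\sum_{i\in\mathcal D}p_i\,r_i(w)^2+P(w).\tag{3}$$
The answer consists of a global minimizer, its predictions on $\mathcal D$, and the minimum value. The algorithm may be adaptive and randomized, and its other computation is free. It must attain its ratio with probability at least $2/3$, whichever minimizers are returned.

SeedSel and the rule of Theorem 8 are black-box algorithms. On the instances below we have $f=g$ and $f(\emptyset)=0$. The call $(b,p)=(|\mathcal S|,\mathbf 1_{\mathcal S})$ therefore evaluates $f(\mathcal S)$, and the bounds apply to SelCon too.

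### 5.2 Linear models

**Theorem 9.** *Fix $\rho>0$, integers $0\le m<k$, and $0<\varepsilon<\rho(k-m)^2/k^3$. A black-box algorithm with ratio $1+\varepsilon$ on linear instances with these values of $\rho$ and $k$ needs $\Omega(n^{m+1})$ calls as $n\to\infty$.*

Taking $k=3m+1$ gives $(k-m)^2/k^3\ge4/(27m+9)>1/(7(m+1))$. So for fixed $\varepsilon\le\rho/7$, the optimal number of calls lies between
$$\Omega\big(n^{\lfloor\rho/(7\varepsilon)\rfloor}\big)\qquad\text{and}\qquad O\big(n^{4\rho/\varepsilon}\big).$$
The case $m=0$, $k=1$ shows that the one-call ratio $1+\rho$ is exactly optimal among algorithms making $o(n)$ calls.

### 5.3 Nonlinear models

**Theorem 10.** *Fix $\rho,\gamma>0$. For infinitely many $n$, a black-box algorithm needs $2^{\Omega(n)}$ calls to achieve either of the following:*

1. *ratio $\beta(\rho)-\gamma$ on instances satisfying (A) with $Q=1$;*
2. *ratio $1+\rho-\gamma$ on instances satisfying (A) with $C=0$, even for smooth $H$-Lipschitz models.*

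*For $\rho\le1/64$, the instances in part 2 satisfy all the hypotheses of [1].*

Thus the constants in parts 1 and 2 of Theorem 8 are exact. Moreover, the hypotheses of [1] alone admit no black-box approximation scheme, so the convexity condition in (B) cannot simply be dropped.

## 6 Conclusion

The approximability of data selection with validation constraints is governed by $\rho=H^2/\lambda$. For linear models, ratio $1+\varepsilon$ costs $n^{\Theta(\rho/\varepsilon)}$ training calls. For general nonlinear models, the best ratio with polynomially many calls is $(\sqrt{1+\rho}+\sqrt\rho)^2$.

These results concern the selection objective. We have run no experiments and make no claim about test error. The instances in Theorem 9 have many validation groups, and the best exponent for a single group remains open.

# Appendix

## A Proofs for Section 2

### A.1 Auxiliary facts

We use a standard exact penalty argument.

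**Lemma 11.** *Let the model be linear, let $J\ge0$ be a strongly convex function, and let $K=\{w:L_q(w)\le\delta\text{ for all }q\}$. Suppose that some $z$ has $L_q(z)\le\delta-\tau$ for all $q$, where $\tau>0$, and that $C\ge J(z)/\tau$. Then minimizing $J+P$ gives the same minimizer and value as minimizing $J$ over $K$.*

*Proof.* By Slater's condition, some $\mu\ge0$ satisfies $\min_KJ=\min_w[J+\sum_q\mu_q(L_q-\delta)]$. Evaluating at $z$ gives $0\le J(z)-\tau\sum_q\mu_q$, so every $\mu_q\le C$. Hence $J+P\ge J+\sum_q\mu_q(L_q-\delta)\ge\min_KJ$ everywhere. The minimizer over $K$ attains this bound, and $J+P$ has a unique minimizer. ∎

Both of our linear constructions use the *standard training set*
$$\lambda=1/\rho,\qquad x_i=e_i\in\mathbb R^n,\qquad y_i=y:=1+k\lambda .$$
Since $k\lambda z^2+(y-z)^2=y\big(k\lambda+(1-z)^2\big)$ for real $z$, every $\mathcal S$ of size $k$ satisfies
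$$\sum_{i\in\mathcal S}\ell_i(w)\ge k^2\lambda y\Big(1+\frac\rho{k^2}\sum_{i\in\mathcal S}(1-w_i)^2\Big).\tag{4}$$
At $w=\mathbf 1_{\mathcal S}$, both sides equal $k^2\lambda y$.

### A.2 Proof of Proposition 1

Given a graph on $n$ vertices and an integer $k$, take the standard training set. For each non-adjacent pair $\{u,v\}$, add a validation group with the single example $\big((e_u+e_v)/2,\,0\big)$. Set $\delta=1/4$ and $C=4ky^2$. By Lemma 11 with $z=0$, for $|\mathcal S|=k$ the value $f(\mathcal S)$ is the minimum of $\sum_{i\in\mathcal S}\ell_i(w)$ subject to $|w_u+w_v|\le1$ for all non-adjacent pairs.

If $\mathcal S$ is a clique, then $\mathbf 1_{\mathcal S}$ is feasible and $f(\mathcal S)=k^2\lambda y$. Otherwise every feasible $w$ has $w_u\le1/2$ for some $u\in\mathcal S$, and (4) gives $f(\mathcal S)\ge k^2\lambda y\,(1+\rho/(4k^2))$.

So an algorithm with $\varepsilon=\rho/(5k^2)$ finds a $k$-clique whenever one exists. Clique is NP-hard, and it is W[1]-hard with parameter $k$. This proves parts 1 and 2. For the last claim, fix $\varepsilon$ and take $\rho=5k^2\varepsilon$. ∎

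## B Proofs for Section 3

### B.1 Proof of Theorem 2

We prove a lemma that also covers inexact training.

**Lemma 12.** *Assume (B), and let $\sigma'>0$ and $e\ge0$. Suppose that each seed $I$ of length at most $m$ is assigned a vector $\tilde w_I$ with*
$$J_I(w)\ge J_I(\tilde w_I)+k\sigma'\|w-\tilde w_I\|^2-e\qquad\text{for all }w.\tag{5}$$
*Put $\rho'=H^2/\sigma'$ and $c_t=t\big/\big(1+\frac{2\rho'}{t+1}\big)$. Given $\mathcal S$ of size $k$, draw $t\in\{1,\dots,m+1\}$ with probability proportional to $c_t$, and then draw $I$ uniformly from $\mathcal S^{t-1}$. Then*
$$\mathbb E\,G(\tilde w_I,\mathcal S)\le\Big(1+\frac{4\rho'}{m+4}\Big)\Big(f(\mathcal S)+\frac{m+3}3e\Big).$$

*Proof.* Put $T=m+1$, $A_t=t(t+1)/2$ and $U(w)=k\lambda\|w\|^2+P(w)\ge0$. For $i$ uniform in $\mathcal S$ and any fixed $w$,
$$\mathbb E\big[U(w)+k\,r_i(w)^2\big]=G(w,\mathcal S).\tag{6}$$

Draw $i_1,\dots,i_T$ independently and uniformly from $\mathcal S$. For $0\le t<T$, let $u_t=\tilde w_{(i_1,\dots,i_t)}$ and
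$$\Phi_t=A_{t+1}J_{(i_1,\dots,i_t)}=A_{t+1}U+k\sum_{s\le t}s\,r_{i_s}^2 .$$
Let $u_T$ be the minimizer of $G(\cdot,\mathcal S)$, which is not random, and let $\Phi_T=A_TU+k\sum_{s\le T}s\,r_{i_s}^2$. By (6), $\mathbb E\,\Phi_T(u_T)=A_Tg(\mathcal S)=A_Tf(\mathcal S)$. Also $\Phi_0=U$, and for $1\le t\le T$,
$$\Phi_t=\Phi_{t-1}+kt\,r_{i_t}^2+\mathbf 1_{\{t<T\}}(t+1)U.\tag{7}$$

*One step.* Let $d_t=\|u_t-u_{t-1}\|$. By (5),
$$\Phi_{t-1}(u_t)\ge\Phi_{t-1}(u_{t-1})+kA_t\sigma'd_t^2-A_te .$$
The Lipschitz condition gives $|r_{i_t}(u_{t-1})|\le|r_{i_t}(u_t)|+Hd_t$. By Cauchy–Schwarz,
$$r_{i_t}(u_{t-1})^2\le\Big(\frac1t+\frac{\rho'}{A_t}\Big)\big(t\,r_{i_t}(u_t)^2+A_t\sigma'd_t^2\big),$$
and the first factor on the right equals $1/c_t$. Substituting both bounds into (7), we get
$$\Phi_t(u_t)\ge\Phi_{t-1}(u_{t-1})+kc_t\,r_{i_t}(u_{t-1})^2+\mathbf 1_{\{t<T\}}(t+1)U(u_t)-A_te .$$

*Summation.* Summing over $t$ and using $\Phi_0(u_0)=U(u_0)$ gives
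$$\Phi_T(u_T)+e\sum_{t=1}^TA_t\ge\sum_{t=1}^T\big[t\,U(u_{t-1})+kc_t\,r_{i_t}(u_{t-1})^2\big].$$
We have $t\ge c_t$ and $U\ge0$, and $i_t$ is independent of $u_{t-1}$. Also $\sum_{t\le T}A_t=A_T(T+2)/3$. Taking expectations and using (6),
$$A_T\Big(f(\mathcal S)+\frac{m+3}3e\Big)\ge\sum_{t=1}^Tc_t\,\mathbb E\,G(u_{t-1},\mathcal S)=\Big(\sum_{t=1}^Tc_t\Big)\,\mathbb E\,G(\tilde w_I,\mathcal S).$$

*The constant.* Concavity of $t/(t+1)$ gives $\sum_{t=1}^T\frac t{t+1}\le T\,\frac{T+1}{T+3}=\frac{2A_T}{T+3}$. Cauchy–Schwarz gives $A_T^2\le(\sum_tc_t)(\sum_tt^2/c_t)$. Therefore
$$\frac{A_T}{\sum_tc_t}\le\frac1{A_T}\sum_{t=1}^T\frac{t^2}{c_t}=1+\frac{2\rho'}{A_T}\sum_{t=1}^T\frac t{t+1}\le1+\frac{4\rho'}{m+4}.\qquad∎$$

We now prove Theorem 2. The function $\max\{L_q-\delta,0\}+\nu\|w\|^2$ is a maximum of two convex functions, so $P+CQ\nu\|w\|^2$ is convex. The weights of the squared residuals in (2) sum to at most $k$. Hence
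$$J_I(w)-k\sigma\|w\|^2\ \text{ is convex}.\tag{8}$$
The exact minimizer $w_I$ therefore satisfies (5) with $\sigma'=\sigma$ and $e=0$. Some seed does at least as well as the expectation in Lemma 12, which gives the upper bound. The lower bound is $f\le g\le G(w_I,\cdot)$. ∎

### B.2 Proof of Lemma 3

Let $t=\sqrt\lambda\,\|w\|$, so that $|h_w(x)|\le\sqrt\rho\,t$. Then
$$|r_i|\le|y_i|+\sqrt\rho\,t\le|y_j|+\sqrt\rho\,t\le|r_j|+2\sqrt\rho\,t .$$
So $\ell_i\le t^2+(|r_j|+2\sqrt\rho\,t)^2$. This quadratic form in $(t,|r_j|)$ has trace $2+4\rho$ and determinant $1$. Its largest eigenvalue is $1+2\rho+2\sqrt{\rho(1+\rho)}=\beta(\rho)$. Since $\ell_j=t^2+r_j^2$, the claim follows. ∎

### B.3 Proof of Proposition 4

We record two consequences of (A). First, $|y_i|\le|r_i(w)|+H\|w\|$, so Cauchy–Schwarz gives
$$y_i^2\le(1+\rho)\,\ell_i(w).\tag{9}$$
Second, $r_i(0)=y_i$ and $r_i(w)^2\ge y_i^2-2y_{\max}H\|w\|$, so
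$$F(w,\mu,\mathcal S)\ge F(0,\mu,\mathcal S)+|\mathcal S|\lambda\|w\|^2-2(|\mathcal S|+CQ)\,y_{\max}H\|w\|.\tag{10}$$

Adding $a$ to a set adds $\ell_a(w)$ to $F$. By (9), $f(a\mid\mathcal S)\ge y_a^2/(1+\rho)$.

Let $\mathcal T\ne\emptyset$. By (10), for every $\mu$ the infimum of $F(\cdot,\mu,\mathcal T)$ may be restricted to the ball $\lambda\|w\|\le2(1+CQ)y_{\max}H=\zeta y_{\min}H$. On this ball,
$$\ell_a(w)\le y_a^2\big(\rho\zeta^2+(1+\rho\zeta)^2\big).$$
The same quantity therefore bounds $f(a\mid\mathcal T)$, which gives the stated $\alpha$. If $\mathcal T=\emptyset$, then $\mathcal S=\mathcal T$ and the inequality holds because $\alpha\le1$.

Under the hypotheses of [1], $z:=\rho\zeta^2\le\theta/8\le1/8$, because $\ell^*\le y_{\min}^2$. Since $\zeta\ge2$,
$$1/\alpha\le(1+z/4)\big(z+(1+z/2)^2\big)\le1+2.4z\le1+0.3\,\theta .\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Theorem 5

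The set $\mathcal S_I$ minimizes $G(w_I,\cdot)$ among sets of size $k$. Hence, for every seed $I$ of length at most $m$,
$$f(\hat{\mathcal S})\le G(\hat w,\hat{\mathcal S})\le G(w_I,\mathcal S_I)\le G(w_I,\mathcal S^*).\tag{11}$$
Apply Theorem 2 to $\mathcal S^*$. For ratio $1+\varepsilon$, take $m=\max\{0,\lceil4\bar\rho/\varepsilon\rceil-4\}$. ∎

### C.2 Proof of Theorem 6

Let $\tilde w_I$ be the returned vector. By (8), for every $w$,
$$J_I(\tilde w_I)-\Delta\le J_I\Big(\frac{w+\tilde w_I}2\Big)\le\frac{J_I(w)+J_I(\tilde w_I)}2-\frac{k\sigma}4\|w-\tilde w_I\|^2 .$$
This is (5) with $\sigma'=\sigma/2$ and $e=2\Delta$. The chain (11) holds with $\tilde w_I$ in place of $w_I$, so Lemma 12 gives the result. ∎

### C.3 Proof of Corollary 7

*Part 1.* Let $N$ be the input size, and compute $G_0=\min_{|\mathcal S|=k}G(0,\mathcal S)$ by sorting. If $G_0=0$, the minimizing set is optimal. Otherwise $G_0\ge2^{-\mathrm{poly}(N)}$. The function $G(\cdot,\mathcal S^*)$ is $2^{\mathrm{poly}(N)}$-Lipschitz on the unit ball, and it is at least $k\lambda\|w\|^2$ everywhere. Using the first fact near $0$ and the second elsewhere gives $f(\mathcal S^*)\ge2^{-\mathrm{poly}(N)}$.

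Take $m=\lceil16\rho/\varepsilon\rceil$. By Theorem 6, it suffices to have
$$\Delta\le\frac{\varepsilon f(\mathcal S^*)}{(2+\varepsilon)(m+3)} .$$
Each $J_I$ is an explicit convex function whose minimizer satisfies $k\lambda\|w\|^2\le J_I(0)$. The ellipsoid method reaches accuracy $\Delta$ in time polynomial in $N$, $m$ and $\log(1/\Delta)$.

*Part 2.* Take $m=\lceil8\bar\rho/\varepsilon\rceil$. For the random seed of Lemma 12 with $\mathcal S=\mathcal S^*$, the excess $G(w_I,\mathcal S^*)-f(\mathcal S^*)$ is nonnegative and has mean at most $\varepsilon f(\mathcal S^*)/2$. By Markov's inequality, it is at most $\varepsilon f(\mathcal S^*)$ with probability at least $1/2$.

Now draw the length in the same way, but draw the entries from $\mathcal D$. Every seed inside $\mathcal S^*$ keeps at least a $(k/n)^m$ fraction of its probability. So $\lceil3(n/k)^m\rceil$ independent trials all fail with probability at most $e^{-3/2}<1/3$. Conclude by (11). ∎

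### C.4 Proof of Theorem 8

Let $\mathcal S$ be any set of size $k$. Sorting by label magnitude matches each $i\in\mathcal S_0$ with a distinct $j\in\mathcal S$ such that $|y_i|\le|y_j|$.

*Part 1.* Write $\beta=\beta(\rho)\ge1$. Lemma 3 gives $\sum_{\mathcal S_0}\ell_i\le\beta\sum_{\mathcal S}\ell_j$ at every $w$. Hence
$$F(w,\mu,\mathcal S_0)\le\beta F(w,\mu/\beta,\mathcal S),\qquad G(w,\mathcal S_0)\le\beta G(w,\mathcal S).$$
Since $\mu/\beta\in[0,C]^Q$, we get $f(\mathcal S_0)\le\beta f(\mathcal S)$ and $g(\mathcal S_0)\le\beta g(\mathcal S)$.

*Part 2.* Taking $w=0$ and then using (9),
$$f(\mathcal S_0)\le\sum_{i\in\mathcal S_0}y_i^2\le\sum_{j\in\mathcal S}y_j^2\le(1+\rho)f(\mathcal S).$$

*Part 3.* Minimize the right side of (10) over $\|w\|$, and use $F(0,\mu,\mathcal S)\ge F(0,\mu,\mathcal S_0)\ge\inf_wF(w,\mu,\mathcal S_0)$. Taking the supremum over $\mu$ gives
$$f(\mathcal S)\ge f(\mathcal S_0)-\rho\,(k+CQ)^2y_{\max}^2/k .$$
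The stated ratio follows from $f(\mathcal S)\ge k\ell$. The last claim follows from $\ell\ge\ell^*$ and $k\ge1$. ∎

## D Proofs for Section 5

### D.1 Hiding a vertex in a polytope

Fix integers $0\le m<k$ and $\eta\in(0,1)$, and suppose that $M:=m+\lceil k/\eta\rceil\le n$. Write $z(A)=\sum_{i\in A}z_i$. For a set $R\subseteq\mathcal D$ of size $k$, define
$$K_0=\{z\in[0,1]^n:\ z(A)\le m+\eta k\text{ whenever }|A|=k\},\qquad K_R=\mathrm{conv}\big(K_0\cup\{\mathbf 1_R\}\big).$$

**Lemma 13.** *Let $c\in\mathbb R^n$ be fixed and let $R$ be uniformly random. Then $\max_{K_R}c^\top z=\max_{K_0}c^\top z$, except with probability at most*
$$\pi=\binom M{m+1}\Big(\frac kn\Big)^{m+1}.$$

*Proof.* Let $c^+$ be the positive part of $c$, and let $W$ index its $M$ largest entries. By a union bound, $|R\cap W|>m$ has probability at most $\pi$.

Suppose that $|R\cap W|\le m$. Then $|W\setminus R|\ge k/\eta$, so
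$$c^+(R\setminus W)\le k\min_{i\in W}c_i^+\le\eta\,c^+(W\setminus R).$$
Set $z_i=1$ on $R\cap W$, $z_i=\eta$ on $W\setminus R$, and $z_i=0$ elsewhere. Then reset $z_i$ to $0$ wherever $c_i\le0$. We have $z\in K_0$ and
$$c^\top z=c^+(R\cap W)+\eta\,c^+(W\setminus R)\ge c^+(R)\ge c^\top\mathbf 1_R.\qquad∎$$

**The common argument.** Each construction below has one instance for each $R$, and all of them share the data that the algorithm knows. It also assigns to each call a *reference answer* that does not depend on $R$. We verify two properties.

- **(H1)** For each fixed call, the reference answer is correct for instance $R$, except with probability at most $\pi$ over $R$.
- **(H2)** For every $\mathcal S$ of size $k$, the reference value of the call $(k,\mathbf 1_{\mathcal S})$ exceeds the target ratio times the value of $f(R)$ in instance $R$.

These properties imply that an algorithm making at most $N$ calls must have
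$$(N+1)\pi\ge2/3.\tag{12}$$
To see this, let the oracle return the reference answer whenever it is correct. Fix the algorithm's coins and feed it reference answers for at most $N$ calls. Append the call that evaluates its output, if there is one. These calls do not depend on $R$.

By (H1), all their reference answers are correct with probability at least $1-(N+1)\pi$. In that event, the run on instance $R$ is the simulated run, and its output misses the target ratio by (H2). Averaging over the coins, some instance has success probability at most $(N+1)\pi$. This proves (12).

### D.2 Proof of Theorem 9

Choose $0<\eta<1-m/k$ such that $\frac\rho k(1-m/k-\eta)^2>\varepsilon$. Use the standard training set of Appendix A.1.

*The validation set.* The polytope $K_R$ lies in $[0,1]^n$ and contains $[0,\eta]^n$. Write its facet inequalities as $a_q^\top w\le b_q$ with $\|a_q\|=1$. For each facet, add a validation group with the single example $(a_q,\,b_q-n)$, and set $\delta=n^2$. The $q$-th constraint then reads
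$$b_q-2n\le a_q^\top w\le b_q .$$
The left inequality holds strictly on $K_R$, whose diameter is at most $\sqrt n$. So the feasible region is exactly $K_R$, and $z=(\eta/2)\mathbf 1$ is strictly feasible. By symmetry, $Q$ does not depend on $R$. All features have norm $1$, so $x_{\max}^2/\lambda=\rho$.

Let $J$ be the objective (3) without $P$. The value $J(z)$ is bounded over all permitted calls, and there are finitely many sets $R$. By Lemma 11, we can choose a single finite $C$ such that every call, in every instance $R$, returns the minimizer of $J$ over $K_R$.

*(H1).* Let the reference answer be given by the minimizer $w^0$ of $J$ over $K_0$, with value $J(w^0)$. Put $c=-\nabla J(w^0)$. First-order optimality gives $c^\top w^0=\max_{K_0}c^\top z$. Outside the exceptional event of Lemma 13, this is also the maximum over $K_R$. Then $w^0$ minimizes the convex function $J$ over $K_R$.

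*(H2).* Since $\mathbf 1_R\in K_R$, we have $f(R)\le k^2\lambda y$. For $w\in K_0$ and $|\mathcal S|=k$, Cauchy–Schwarz gives $\sum_{i\in\mathcal S}(1-w_i)^2\ge k(1-m/k-\eta)^2$. By (4), the reference value exceeds $(1+\varepsilon)k^2\lambda y$.

Here $M$ and $k$ do not depend on $n$, so $\pi=O(n^{-(m+1)})$. The theorem follows from (12). ∎

### D.3 Proof of Theorem 10

Let $1/\eta\ge4$ be an integer, chosen large in terms of $\rho$ and $\gamma$. For $m\ge1$, put $k=m/\eta$ and $n=12k/\eta^2$. Then $M\le2m/\eta^2\le n$, and
$$\pi\le\Big(\frac{eMk}{(m+1)n}\Big)^{m+1}\le(e/6)^{m+1}=2^{-\Omega(n)} .$$
By (12), it remains to construct instances satisfying (H1) and (H2).

Set $\lambda=1$, $H=\sqrt\rho$, $x_i=i$ and $y_i=1$. The vector $w$ has one coordinate $w_z$ for each vertex $z$ of $K_0$, and one further coordinate $w_*$. Define
$$s(w)=\sum_zw_z^2\,z+w_*^2\,\mathbf 1_R .$$
On the sphere $\|w\|=t$, the vector $s(w)$ ranges over $t^2K_R$. With the restriction $w_*=0$, it ranges over $t^2K_0$.

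*The model for part 1.* Put $a=\|w\|$ and $v=s(w)/\|w\|$, with $v=0$ at $w=0$. Let
$$h_w(x_i)=\sqrt\rho\,(2v_i-a).$$
Add one validation example with prediction $\sqrt\rho\,a$ and label $\sqrt\rho\,t_0$, where $t_0=(1+\rho)^{-1/2}$. Since $0\le v_i\le a$, (A) holds. Take $\delta=0$ and $C=k/\eta$, so that $P=C\rho(a-t_0)^2$. Here $F$ is nondecreasing in $\mu$, so $f=g$.

*The model for part 2.* Put $a=\|w\|^2$ and $v=s(w)$. Let
$$h_w(x_i)=\sqrt{\rho v_i+\eta^2}-\eta .$$
Take $C=0$, with a copy of one training example as the validation set. Then $f=g$. We have $v_i=w^\top D_iw$ for a diagonal matrix with $0\preceq D_i\preceq I$. So the model is smooth and $\sqrt\rho$-Lipschitz, and it vanishes at $w=0$. Moreover,
$$r_i^2=(1+\eta)^2+\eta^2+\rho v_i-2(1+\eta)\sqrt{\rho v_i+\eta^2}.\tag{13}$$
The square root is convex in $w$, so $\nabla_w^2r_i^2\preceq2\rho I$, and we may take $\chi^2=\rho$. Since $h_w(x_i)^2\le\rho\|w\|^2$, we get $\ell^*\ge\min_h[h^2+(1-h)^2]=1/2$. Thus $\theta\le64\rho$, and the hypotheses of [1] hold when $\rho\le1/64$.

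*(H1).* In both models, the pair $(a,v)$ ranges over the convex cone $\{(a,az):a\ge0,\ z\in K_R\}$. With $w_*=0$, it ranges over the corresponding cone for $K_0$. The objective (3) is a differentiable convex function of $(a,v)$. In part 1 it is a nonnegative combination of squares of affine functions. In part 2, convexity follows from (13), because the square root is concave in $v_i$.

Let the reference answer be given by a fixed minimizer subject to $w_*=0$. One exists because $b>0$, and neither its value nor its predictions depend on $R$. Let $(c_0,-c)$ be the gradient with respect to $(a,v)$ at this point.

A point minimizes a differentiable convex function on a convex cone exactly when the gradient is orthogonal to the point and has nonnegative inner product with the whole cone. For $K_0$, the second condition reads $c_0\ge\max_{K_0}c^\top z$. Outside the exceptional event of Lemma 13, it also holds for $K_R$. The reference answer is then a global minimizer.

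*(H2), part 1.* Take $w_*=t_0$ and all other coordinates zero. This gives
$$f(R)/k\le t_0^2+(1-\sqrt\rho\,t_0)^2=2-2\sqrt\rho\,t_0 .$$
If $w_*=0$ and $|\mathcal S|=k$, then $v(\mathcal S)\le2\eta ka$. So the mean residual on $\mathcal S$ is at least $1+\sqrt\rho(1-4\eta)a$. The reference value divided by $k$ is therefore at least
$$\min_{a\ge0}\Big[a^2+\big(1+\sqrt\rho(1-4\eta)a\big)^2+\frac\rho\eta(a-t_0)^2\Big].$$
As $\eta\to0$, the minimizing $a$ tends to $t_0$, and the minimum tends to $2+2\sqrt\rho\,t_0$. The quotient of the two bounds tends to
$$\frac{1+\sqrt\rho\,t_0}{1-\sqrt\rho\,t_0}=\frac{\sqrt{1+\rho}+\sqrt\rho}{\sqrt{1+\rho}-\sqrt\rho}=\beta(\rho).$$

*(H2), part 2.* Take $w_*=\sqrt\rho/(1+\rho)$ and all other coordinates zero. This bounds $f(R)/k$ by a quantity that tends to $1/(1+\rho)$ as $\eta\to0$.

If $w_*=0$ and $|\mathcal S|=k$, then $\sum_{i\in\mathcal S}h_w(x_i)^2\le\rho\,v(\mathcal S)\le2\eta\rho k\|w\|^2$. The triangle inequality gives
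$$\sqrt k\le\Big(\sum_{i\in\mathcal S}r_i^2\Big)^{1/2}+\sqrt{2\eta\rho}\,\sqrt k\,\|w\| .$$
By Cauchy–Schwarz, the reference value is at least $k/(1+2\eta\rho)$. The quotient of the two bounds tends to $1+\rho$.

In both parts the quotient does not depend on $m$. Hence (H2) holds for all $m$ once $\eta$ is small enough. ∎
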